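# Complete tables of local scores of faithful Bayesian networks can be LWE-hard to optimize

Claude

*Autonomous unpublished manuscript*

**Abstract**

Exact methods for learning a Bayesian network (BN) structure, such as integer linear programming (ILP) over characteristic imsets, first replace the data by the local scores of parent sets with at most $k$ elements. If the distribution is faithful to a graph with at most $k$ parents per node, the large-sample scores determine its essential graph. This report shows that, for every $k\ge2$, the essential graph cannot be computed from these scores in polynomial time, unless the *learning with errors* (LWE) problem can be solved in polynomial time. The result concerns $n$ variables with at most $n^c$ states each, for any fixed $0<c<1$. It holds even if the scores of all these parent sets are given and every conditional dependence of order at most $k$ has strength at least $n^{-c}$. It is also hard to find a graph with at most $k$ parents per node whose score is within $n^{1-c}$ bits per record of the optimum. The threshold is sharp, since the scores of parent sets with up to $k+1$ elements suffice for a classical polynomial-time algorithm. As a consequence, safe pruning of the BIC score, followed by rounding to inverse-polynomial precision, can turn an easy learning task into an LWE-hard one.

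**Keywords:** learning Bayesian network structure; characteristic imset; essential graph; faithfulness; pruning; learning with errors.

## 1 Introduction

Most exact methods for learning a *Bayesian network* (BN) structure work in two stages. The first computes a table of *local scores* from the data. The second searches for the best acyclic directed graph, and consults nothing but the table.

Jaakkola *et al.* [14] and Cussens [9] treated the second stage by *integer linear programming* (ILP). Studený [20] gave an ILP formulation in terms of the *characteristic imset* [21], whose solution leads to the *essential graph*. To shorten the vectors, he adapted the *pruning* of de Campos and Ji [11]. Pruning discards large parent sets, and it is safe in the sense that no optimal graph is lost.

The search is NP-hard in general. Chickering [5] proved this using a specially designed prior. Chickering, Meek and Heckerman [7] proved it in the large-sample limit using hidden variables, and Bhattacharyya *et al.* [2] extended their result to the case in which a small exact model is promised. These results do not cover the basic situation of causal discovery, where the distribution is *faithful* to a graph with at most $k$ parents per node. There, the essential graph can be found in polynomial time by independence tests [19]; see also [6]. One might therefore hope that the ILP problems arising in this situation are easy for a good enough solver.

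This report shows that they are not, provided that the *learning with errors* (LWE) problem [17] is hard. The independence tests involve $k+2$ variables, whereas a parent set and its child involve only $k+1$. For $k=1$ the difference is harmless, by the algorithm of Chow and Liu [8]. For every $k\ge2$, Theorem 6.1 shows that it separates a tractable problem from an LWE-hard one. The theorem applies to every algorithm that works from the table, whatever relaxations, cuts or branching rules it uses.

The main tool is a *realization theorem* (Theorem 4.1). Suppose that a parent selection problem has a unique optimum, and that an entropy inequality proves this. Then one can write down, without knowing the optimum or the proof, the complete score table of a network whose graph encodes the optimum. We then show that LWE instances have such proofs.

The closest earlier results in spirit are those of Montanari [16] and of Bresler, Gamarnik and Shah [4]. They showed that reducing data to sufficient statistics can make parameter estimation in undirected models intractable. Their arguments rest on the hardness of partition functions, which do not occur in BNs. Del Pia [12] used lattice problems to prove hardness for a different class of integer programs with a promise.

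Three restrictions should be kept in mind. The state spaces grow with the number of variables, although as an arbitrarily small power of it. The algorithm receives scores, and not the marginal distributions behind them. In the finite-sample version (Theorem 7.1), the scores are rounded.

## 2 Preliminaries

Throughout, $k\ge2$ is a fixed integer, and the degrees of polynomial bounds may depend on it. Let $N$ be a set of $n$ variables with finite state spaces. A subset of $N$ is *small* if it has at most $k+1$ elements. The symbol $\log$ denotes the binary logarithm.

### 2.1 Graphs and entropies

A *$k$-graph* is an acyclic directed graph in which every node has at most $k$ parents. It has at most $\binom k2+k(n-k)$ edges, and we call it *saturated* if it has exactly that many. Two acyclic directed graphs are Markov equivalent iff they share adjacencies and immoralities [22]. The essential graph keeps the arrows common to an equivalence class and replaces the others by lines.

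A distribution $P$ is *Markov* to $G$ if it factorizes according to $G$. It is *faithful* to $G$ if its conditional independences are exactly the d-separations of $G$. Meek [15] proved that, for any state spaces with at least two elements, the parameters of unfaithful distributions Markov to $G$ form a Lebesgue null set. We use this in the following form.

(F) A distribution Markov to $G$ is a limit of strictly positive distributions faithful to $G$. This remains true after adding states of probability zero to its variables.

Let $h_P(S)$ be the entropy of the marginal of $P$ on $S$. For any set function $f$, put $f(i|B)=f(B\cup\{i\})-f(B)$. The conditional mutual information is $I_P(i;j|K)=h_P(i|K)-h_P(i|K\cup\{j\})$.

**Definition 2.1** A distribution $P$ has *margin* $\lambda>0$ with respect to $G$ if it is Markov to $G$, and $I_P(i;j|K)\ge\lambda$ whenever $|K|\le k$ and $i,j$ are d-connected given $K$ in $G$.

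### 2.2 Score tables

The *$k$-table* of $P$ is the restriction of $h_P$ to small sets. Knowing it is equivalent to knowing $-h_P(i|B)$ for all $i$ and all $B$ with $|B|\le k$. These numbers are the large-sample limits of the local BIC scores, in bits per record. For an acyclic directed graph $H$ put
$$E_P(H)=\sum_{i\in N}h_P(i\,|\,pa_H(i)),\qquad \mathrm{loss}_P(H)=E_P(H)-h_P(N).$$

The characteristic imset has $\mathsf c_H(S)=1$ if $S\setminus\{i\}\subseteq pa_H(i)$ for some $i\in S$, and $\mathsf c_H(S)=0$ otherwise. By § 6.1 of [20], every $k$-graph $H$ satisfies
$$E_P(H)=\sum_{i\in N}h_P(\{i\})+\sum_{2\le|S|\le k+1}\mathsf c_H(S)\sum_{T\subseteq S}(-1)^{|S\setminus T|}h_P(T).$$
Thus the $k$-table supplies the whole large-sample objective of the pruned ILP problem.

**Lemma 2.1** *Let $H$ be an acyclic directed graph over $N$.*

(a) *One has $\mathrm{loss}_P(H)\ge0$, with equality if $P$ is Markov to $H$. If $i,j$ are not adjacent in $H$, then the parent set $K$ of one of them d-separates them in $H$ and satisfies $\mathrm{loss}_P(H)\ge I_P(i;j|K)$.*

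(b) *Let $P$ have margin $\lambda$ with respect to a saturated $k$-graph $G$. If $H$ is a $k$-graph with $\mathrm{loss}_P(H)<\lambda$, then $H$ is Markov equivalent to $G$.*

**Proof:** (a) Order $N$ consistently with $H$, and let $B_i$ be the set of predecessors of $i$. By the chain rule, the loss is the sum of the non-negative terms $h_P(i|pa_H(i))-h_P(i|B_i)$. They vanish if $P$ is Markov to $H$. If $j\in B_i\setminus pa_H(i)$, then $pa_H(i)$ d-separates $i$ from $j$, and the term for $i$ is at least $I_P(i;j|pa_H(i))$.

(b) By (a) and the margin, any two nodes not adjacent in $H$ are d-separated by the same set $K$ in both graphs. So every adjacency of $G$ is one of $H$, and saturation gives equality. In either graph, a common neighbour of these two nodes forms an immorality with them iff it lies outside $K$. □

### 2.3 Clusters

For $C\subseteq N$, let $\chi_C(S)=1$ if $S$ meets $C$, and $\chi_C(S)=0$ otherwise. This is the entropy function of the distribution in which all variables of $C$ equal one fair bit and the others are constant. We have
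$$\chi_C(i|B)=\begin{cases}1&\text{if } i\in C\text{ and }B\cap C=\emptyset,\\0&\text{otherwise.}\end{cases}\tag{1}$$

We say that $C$ is *rooted* in $G$ if exactly one node of $C$ has no parent in $C$. This means that $G$ satisfies the cluster inequality [14] for $C$ with equality. In that case the above distribution is Markov to $G$, because that node draws the bit and every other node of $C$ copies a parent.

### 2.4 Learning with errors

Given a dimension $\kappa$, let $q$ be the least prime with $q\ge\kappa^5$. The *LWE problem* is to find an arbitrary unknown $y\in\mathbb Z_q^\kappa$ from polynomially many independent samples
$$(A_i,b_i),\qquad b_i=\langle A_i,y\rangle+e_i \bmod q .$$
Here $A_i$ is uniform in $\mathbb Z_q^\kappa$, and $e_i$ is a centred normal variable of variance $\kappa$, rounded to the nearest integer.

In the notation of Regev [17], the error distribution is $\bar\Psi_\alpha$ with $\alpha q=\sqrt{2\pi\kappa}>2\sqrt\kappa$. By his Theorem 1.1, a polynomial-time algorithm for this problem would give a polynomial-time quantum algorithm approximating the lattice problems GapSVP and SIVP within $\tilde O(\kappa/\alpha)=\tilde O(\kappa^{5.5})$ in the worst case.

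## 3 What is the question?

Fix $0<c<1$. We consider the following class of networks.

**Definition 3.1** A pair $(G,P)$ over $n$ variables is a *regular network* if

- $G$ is a $k$-graph and every variable has at most $n^c$ states,
- $P$ is strictly positive and faithful to $G$,
- $P$ has margin $n^{-c}$ with respect to $G$.

A *regular input* is a rational function on small sets that differs by at most $2^{-n}$ from the $k$-table of a regular network.

Given a regular input, we consider three tasks.

(T1) Find a $k$-graph $H$ with $\mathrm{loss}_P(H)\le n^{1-c}$.

(T2) Find the adjacencies of $G$.

(T3) Given two nodes joined by a directed path in the essential graph of $G$, decide which way the path runs.

Knowledge of the essential graph solves all three. Task (T1) asks for little, since the optimal loss is $0$ and even the empty graph has loss at most $cn\log n$.

With one more level of scores, the tasks are easy. The following is the classical argument from [19].

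**Lemma 3.1** *Let $P$ have margin $\lambda$ with respect to a $k$-graph $G$. Given $\lambda$ and the values $h_P(S)$, $|S|\le k+2$, with error at most $\lambda/10$, the essential graph of $G$ can be computed in polynomial time.*

**Proof:** For $|K|\le k$, comparing the estimate of $I_P(i;j|K)$ with $\lambda/2$ decides d-separation. Two nodes are non-adjacent iff some such $K$ separates them. A common neighbour then forms an immorality with them iff it is not in $K$. The usual orientation rules complete the essential graph. □

## 4 Realization of score tables

In this section we construct score tables without knowing the networks to which they belong.

### 4.1 Rule systems and certificates

**Definition 4.1** A *rule system* consists of a finite set $\mathcal A$ of *atoms* and a set of *rules* $o=(v|B)$. A rule has a *head* $v\in\mathcal A$, a *body* $B\subseteq\mathcal A\setminus\{v\}$ with $|B|\le4$, and a *cost* $w(o)\in\{0,1\}$.

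A *derivation* $F$ chooses one rule for each head so that the graph with the chosen bodies as parent sets is acyclic. We identify $F$ with this graph. For a rule $o$, the chosen rule with the same head is denoted by $o^*$.

For a set function $g$ and a rule $o=(v|B)$, we write $g(o)=g(v|B)$.

**Definition 4.2** A *certificate of size* $L\ge2$ for $F$ is a function $g=\sum_i\omega_ih_{Q_i}$ with the following properties. It has at most $L$ terms, $\omega_i\ge0$ and $\sum_i\omega_i\le L$. Each $Q_i$ is Markov to $F$ and has at most $L$ states per atom. Finally,
$$g(o)-g(o^*)\le w(o)-w(o^*)-1/L\qquad\text{for every unchosen rule }o.\tag{2}$$

A certified derivation is the unique cheapest one. Indeed, by Lemma 2.1(a), the sum of $g(o)$ over the rules of any derivation is at least $g(\mathcal A)$, with equality for $F$; now add up (2). The inequality used here belongs to the supermodular family studied in [10]. The same entropy bound underlies the guessing games of Riis [18].

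**Lemma 4.1** *At the price of replacing $L$ by $L^4$, one may assume that all bodies have at most two elements and that no two rules have the same two-element body.*

**Proof:** For each rule $o=(v|\{a_1,\dots,a_p\})$ with $p\ge1$, introduce new atoms $o_1,\dots,o_p$. Their only rules are $(o_1|\{a_1\})$ and $(o_i|\{o_{i-1},a_i\})$ for $i\ge2$, of cost $0$. Replace $o$ by $(v|\{o_p\})$, keeping its cost. Derivations of the two systems correspond to each other.

Extend every distribution of the certificate by $X_{o_i}=(X_{a_1},\dots,X_{a_i})$. It remains Markov, and the quantities in (2) do not change. □

We make this assumption for the rest of § 4.

### 4.2 The graph of a derivation

The node set $N$ consists of

- a set $R$ of $k$ *roots*,
- the atoms and one *rule node* for each rule, together called *core nodes*,
- a set $\Pi_v$ of $k-1$ *pads* for each atom $v$,
- a set $\Pi_o$ of $k-|B|$ pads for each rule $o=(v|B)$.

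All these sets are disjoint. Each core node has a list of possible parent sets, called its *options*. The rule node $o=(v|B)$ has the single option $B\cup\Pi_o$. The atom $v$ has the option $U_o=\Pi_v\cup\{o\}$ for each rule $o$ with head $v$. Options are pairwise distinct $k$-element sets, disjoint from $R$. A *family* is a set $U\cup\{x\}$ where $U$ is an option of $x$.

Given a derivation $F$, define $G_F$ as follows. The roots form a complete acyclic directed graph. Every pad has the parent set $R$, every rule node has its option as parent set, and every atom has the option of its chosen rule.

The graph $G_F$ is a saturated $k$-graph. A rule node is adjacent to its head iff the rule is chosen, so the adjacencies of $G_F$ reveal $F$. The parents of a core node are pairwise non-adjacent. Hence every arrow into a core node belongs to an immorality, and thus to the essential graph.

### 4.3 Auxiliary lemmas

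Call $D\subseteq N$ *closed* if it contains every core node that has an option inside $D$. Let $\mathrm{cl}(S)$ be the least closed superset of $S$. Taking the closure adds no roots and no pads.

**Lemma 4.2** *Let $S$ be small and not a family. Then $|\mathrm{cl}(S)|\le2k+3$, and $S$ consists exactly of the nodes of $\mathrm{cl}(S)$ having no option inside $\mathrm{cl}(S)$. In particular, $\mathrm{cl}(S)$ determines $S$. If $S$ is an option of $x$, then $\mathrm{cl}(S)=S\cup\{x\}$.*

**Proof:** Call atoms and pads of rule nodes *lower*, and call rule nodes and pads of atoms *upper*. An option of a rule node consists of $k$ lower nodes, and an option of an atom consists of $k$ upper nodes. Since $2k>k+1$, the set $S$ cannot contain options of both kinds. If it contains none, there is nothing to prove. Two cases remain.

**A.** The set $S$ contains an option $U_o$ of an atom $v$, and at most one further node $y$. Then $v\notin S$, because $S$ is not a family. Add $v$. The only lower nodes now present are $v$ and possibly $y$. If $\{v,y\}$ is the option of a rule node $o'$, add $o'$. It is not in $S$, because $y$ is lower and $v$ is not in the body of $o$.

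No other atom has an option in the resulting set. Indeed, $y$ would have to be its pad, and then $o$ is the only rule node present.

**B.** The set $S$ contains an option of a rule node. Then at most one node $y\in S$ is not lower. Add the rule nodes whose options lie in $S$. There are at most $k+1$ of them, and none is in $S$, because $S$ is not a family.

Suppose that an atom $v$ now has an option in the set. Then $\Pi_v=\{y\}$, so $k=2$ and $S=U\cup\{y\}$, where $U$ is the option of the only added rule node. That rule has head $v$, so $v\notin S$. Add $v$ and the at most two rule nodes with options $\{v,a\}$, $a\in U$. They are not in $S$, which contains no rule node. No other atom has its pad in the set.

In both cases the resulting set is closed and has at most $2k+3$ elements. The nodes with an option inside it are exactly the added ones. If $S$ is itself an option, only one node is added. □

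Let $\mathcal S$ be the class of small sets that are not families and do not contain $R$; it includes $\emptyset$. Let $\mathcal C$ be the following list of clusters:

- $\{x\}$ for each $x\notin R$,
- $C_x=\{\pi,x\}$ for each core node $x$ that has a pad, where $\pi$ is one of its pads,
- $C_o=C_a\cup\{o\}$ for each rule node $o$ without pads, where $a$ is an atom of its body,
- $N\setminus\mathrm{cl}(S)$ for each $S\in\mathcal S$.

Every listed cluster is rooted in $G_F$ *for every derivation* $F$. For the first three kinds, this holds because a pad belongs to all options of its owner. A cluster of the last kind contains a root, and its first root is a parent of all its other roots and pads. Each of its core nodes has a parent in it, because $\mathrm{cl}(S)$ is closed.

The next lemma says that these clusters can cancel everything in a table except the differences between options of the same node.

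**Lemma 4.3** *Let $f$ be a function on small sets with $f(\emptyset)=0$. Assume that, for each core node $x$, the value $f(x|U)$ is the same for all options $U$ of $x$. Then $f=\sum_{C\in\mathcal C}\alpha_C\chi_C$ on small sets, where $|\alpha_C|\le n^{a}\cdot\max|f|$ and $a$ depends only on $k$.*

**Proof:** First subtract $f(x|U)\cdot\chi_{\{x\}}$ from $f$ for every core node $x$. By (1), we then have $f(x|U)=0$ for all options.

Next we achieve $f(x|R)=0$ for all $x\notin R$, in three rounds. Subtract $f(x|R)\cdot\chi_{C_x}$ for all rule nodes $x$. Do the same, with the updated $f$, for all atoms. Finally subtract $f(x|R)\cdot\chi_{\{x\}}$ for all pads. By (1), a cluster $C$ used here changes $f(x'|R)$ only for $x'\in C$, so no round spoils an earlier one. Every option of a core node in $C$ meets $C$, so the values $f(x|U)$ stay zero. Each of the steps so far multiplies $\max|f|$ by at most $2n+1$.

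Now consider the square system
$$\sum_{S\in\mathcal S:\ S'\subseteq\mathrm{cl}(S)}\alpha_S=f(R)-f(S')\qquad\text{for }S'\in\mathcal S.\tag{3}$$
Its matrix is $I+Y$, where $Y$ is a zero-one matrix. By Lemma 4.2, an entry $Y_{S',S}=1$ implies that $\mathrm{cl}(S')$ is a proper subset of $\mathrm{cl}(S)$. Hence $Y^{2k+4}=0$, and $(I+Y)^{-1}=\sum_{i=0}^{2k+3}(-Y)^i$. Since $|\mathcal S|\le(n+1)^{k+1}$, the solution of (3) obeys a bound of the required form.

Put $f'=\sum_S\alpha_S\chi_{N\setminus\mathrm{cl}(S)}$. The equation for $S'=\emptyset$ gives $\sum_S\alpha_S=f(R)$, so (3) says that $f'=f$ on $\mathcal S$. On a small set containing $R$, both functions equal $f(R)$. On a family $U\cup\{x\}$, each takes the same value as on $U\in\mathcal S$. Thus $f'=f$ on all small sets. □

**Lemma 4.4** *If $|K|\le k$ and $i,j$ are d-connected given $K$ in $G_F$, then some cluster rooted in $G_F$ contains $i,j$ and avoids $K$.*

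**Proof:** Let $K=R$, and take a d-connecting path. No arrow enters $R$ from outside, so the first root on the path would be a non-collider and would block it. Thus the path avoids $R$. It has no collider, because no node outside $R$ has a descendant in $R$. Its node set is therefore rooted.

Let $K$ be the parent set of a core node $x$. If $x\notin\{i,j\}$, take $N\setminus\mathrm{cl}(K)=N\setminus(K\cup\{x\})$. If $x=i$, say, then $j$ is a descendant of $i$, since otherwise $K$ would separate them. Take the nodes of a directed path from $i$ to $j$.

In the remaining case, $K$ contains neither $R$ nor the parent set of a core node, and $N\setminus K$ is rooted. □

### 4.4 Realization proof

**Theorem 4.1** *Let $k\ge2$. Given a rule system and an integer $L$ in unary, one can compute in polynomial time a function $t$ on the small subsets of $N$ and polynomially bounded positive integers $W$, $r_0$ and $1/\lambda$, such that $Wt$ is integer-valued and the following holds.*

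*If a derivation $F$ has a certificate of size $L$, then $t$ is the $k$-table of a distribution $P_0$ that has at most $r_0$ states per variable and margin $\lambda$ with respect to $G_F$.*

**Proof:** We build a non-negative combination of entropy functions of distributions Markov to $G_F$. The algorithm never computes the individual terms.

*Step 1: the certificate.* Extend each distribution of the certificate $g$ to $N$. A rule node $o=(v|B)$ holds the tuple $(X_a)_{a\in B}$, while roots and pads are constant. The extension is Markov to $G_F$ and has at most $L^2$ states per node. The resulting combination $g_1$ satisfies $g_1(v|U_o)=g(o)$.

*Step 2: the dependences.* Put $\gamma=1/(Ln^{k+2})$. Let $g_2$ be the sum of $\gamma\chi_C$ over the clusters from Lemma 4.4, one for each d-connected triple. Its total weight is at most $1/L$. By (1) and (2), the number
$$\theta_o=w(o)-w(o^*)-(g_1+g_2)(v|U_o)+(g_1+g_2)(v|U_{o^*})$$
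is non-negative for every unchosen rule $o$ with head $v$. It is at most $2+L\log L$.

*Step 3: the costs.* For an unchosen rule $o$, the set $U_o$ is not a parent set in $G_F$, so $N\setminus U_o$ is rooted. For an option $U$ of a node $x$, the value $\chi_{N\setminus U_o}(x|U)$ is $1$ if $U=U_o$, and $0$ otherwise. Put
$$g_3=g_1+g_2+\sum_{o\text{ unchosen}}\theta_o\,\chi_{N\setminus U_o}.$$
Then $g_3(v|U_o)-w(o)$ is the same for all rules $o$ with head $v$.

*Step 4: removing the dependence on $F$.* Define $f_w(U_o\cup\{v\})=w(o)$ for each rule $o$ with head $v$, and $f_w=0$ on all other small sets. Then $f_w(v|U_o)=w(o)$, so Lemma 4.3 applies to $f_w-g_3$. This function is bounded by a fixed polynomial in $n$ and $L$. Hence a polynomially bounded integer $\Omega\ge\max|\alpha_C|$ can be computed from $n$ and $L$ alone. On small sets,
$$f_w+\Omega\sum_{C\in\mathcal C}\chi_C\;=\;g_3+\sum_{C\in\mathcal C}(\Omega+\alpha_C)\,\chi_C.\tag{4}$$
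The left-hand side depends neither on $F$ nor on the certificate. The right-hand side is a non-negative combination of entropy functions of distributions Markov to $G_F$.

*Step 5: a single distribution.* From $n$ and $L$, compute polynomially bounded integers $J$ and $W$, with $J$ a power of two, such that the right-hand side of (4) has fewer than $J$ terms and total weight at most $W$. Add a constant distribution to make the total weight exactly $W$.

Let $\tau$ select a term with probability equal to its weight divided by $W$. Let $\tau'$ be independent of everything else, with at most $J$ values and with entropy $\log J$ minus the entropy of $\tau$. Draw $X$ from the selected distribution, and let node $x$ hold $(\tau,\tau',X_x)$. This defines $P_0$, with $r_0=J^2L^2$.

The distribution $P_0$ is Markov to $G_F$. Indeed, the first root draws $(\tau,\tau')$, every other node copies this pair from a parent, and every node draws $X_x$ using the conditional distribution selected by $\tau$. By (4), the entropy of a non-empty small set $S$ is
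$$t(S)=\log J+\frac1W\Big(f_w(S)+\Omega\sum_{C\in\mathcal C}\chi_C(S)\Big),$$
which is computable in polynomial time.

Finally, $I_{P_0}(i;j|K)$ is at least the weighted average of the same quantity over the terms. For a d-connected triple with $|K|\le k$, its term from Step 2 contributes $\lambda=\gamma/W$. □

## 5 Certificates for learning with errors

In this section, $\kappa$ is sufficiently large. We use $m=6\kappa\lceil\log q\rceil$ samples, and put $\sigma=4\kappa(2\kappa m+1)$. Since $m\sigma=O(\kappa^4\log^2\kappa)$, we have
$$m\sigma\le(q-1)/2.\tag{5}$$

### 5.1 A system of short equations

Call an LWE instance *good* if all $|e_i|\le\kappa$ and, in each of the two halves of the list $A_1,\dots,A_m$, the subset sums cover $\mathbb Z_q^\kappa$.

**Lemma 5.1** *For every $y$, the instance is good with probability $1-o(1)$.*

**Proof:** The first condition fails with probability at most $2m\exp(-\kappa/2)$. The sums over non-empty subsets of one half are uniform and pairwise independent. By Chebyshev's inequality, they miss a given vector with probability at most $q^\kappa/(2^{m/2}-1)$. Since $2^{m/2}\ge q^{3\kappa}$, the union bound finishes the proof. □

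Introduce unknowns $y_1,\dots,y_\kappa$ and $u_{i,l}$ for $1\le i\le m$, $0\le l\le\kappa$. Impose the following equations over $\mathbb Z_q$:
$$u_{i,l}=u_{i,l-1}+A_{il}\,y_l\quad(1\le l\le\kappa),\qquad u_{i,\kappa}=b_i .\tag{6}$$
The $m$ unknowns $u_{i,0}$ are *narrow* and have the domain $\{-\kappa,\dots,\kappa\}$. The others are *wide* and have the domain $\mathbb Z_q$.

Let $V$ be the set of unknowns and $D_j$ the domain of $j\in V$. Number the equations $p=1,\dots,E$, and let $M=(M_{pj})$ be their coefficient matrix. Each equation involves at most three unknowns. For a good instance, the secret and the errors define a solution $z\in\prod_jD_j$, in which $u_{i,0}=e_i$.

**Lemma 5.2** *Let the instance be good, $j_0\in V$ and $\beta\in\mathbb Z_q$. Then the row space of $M$ contains a vector $\psi$ with $\psi_{j_0}=\beta$, with $\psi_j\in\{0,1\}$ for narrow $j\ne j_0$, and with $\psi_j=0$ for wide $j\ne j_0$.*

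**Proof:** The kernel of $M$ is parametrized by $y'\in\mathbb Z_q^\kappa$, its coordinate $j$ being a linear form $\langle\varphi_j,y'\rangle$. For $j=u_{i,0}$ one has $\varphi_j=-A_i$. A vector $\psi$ lies in the row space iff $\sum_j\psi_j\varphi_j=0$.

Take a half of the samples in which no $u_{i,0}$ equals $j_0$. Choose a subset of it whose vectors $A_i$ sum to $\beta\varphi_{j_0}$. Let $\psi$ be $1$ on the corresponding narrow unknowns, $\beta$ on $j_0$, and $0$ elsewhere. □

### 5.2 The rule system and its certificate

The atoms are the *literals* $\ell(j,a)$ for $j\in V$, $a\in D_j$, further atoms $s_1,\dots,s_E$, and an atom $T$. Order each $D_j$ cyclically, and let $a^-$ be the predecessor of $a$. There are four kinds of rules.

- *Guess rules* $(\ell(j,a)\,|\,\emptyset)$.
- *Fill rules* $(\ell(j,a)\,|\,\{\ell(j,a^-),T\})$.
- *Check rules* with head $s_p$, one for each assignment of values $a_j\in D_j$ to the unknowns of equation $p$ that satisfies it. The body consists of the literals $\ell(j,a_j)$, together with $s_{p-1}$ if $p>1$.
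- The rule $(T\,|\,\{s_E\})$.

Guess rules cost $1$ and all others cost $0$. The system is computable from the samples in polynomial time.

Given a solution $z$, call the literals $\ell(j,z_j)$ *true* and the others *false*. The derivation $F_z$ guesses the true literals, checks every equation with them, derives $T$, and fills in the false literals in cyclic order. Its cost is $|V|$.

The certificate below hides a small shift under wide noise and detects a large shift by a short dual vector. These two devices come from the upper bounds for lattice problems in [13] and [1].

**Lemma 5.3** *For a good instance, $F_z$ has a certificate whose size is bounded by a fixed polynomial in $\kappa$. In particular, $z$ is the only solution of (6) in $\prod_jD_j$.*

**Proof:** For each $j_0\in V$ and each $a_0\in D_{j_0}\setminus\{z_{j_0}\}$, we define a distribution $Q_{j_0,a_0}$. Let $z'$ arise from $z$ by replacing $z_{j_0}$ with $a_0$. Take $\psi$ from Lemma 5.2 with
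$$\psi_{j_0}\cdot(z_{j_0}-a_0)=(q-1)/2,$$
and write $\psi_j=\sum_p\mu_pM_{pj}$.

Draw independently a fair bit $\xi$ and numbers $\rho_j$, $j\in V$. Here $\rho_{j_0}=0$, while any other $\rho_j$ is uniform on $\{0,\dots,\sigma-1\}$ if $j$ is narrow and uniform on $\mathbb Z_q$ if $j$ is wide. Modulo $q$, put
$$X_{\ell(j,a)}=\rho_j+(a-z'_j)\,\xi,\qquad X_T=\xi,\qquad X_{s_p}=\sum_{p'\le p}\mu_{p'}\sum_jM_{p'j}X_{\ell(j,z_j)} .$$

We claim that the head of every rule of cost $0$ is a function of its body.

- For a fill rule, $X_{\ell(j,a)}=X_{\ell(j,a^-)}+(a-a^-)X_T$.
- For a check rule, the sum $\sum_jM_{pj}X_{\ell(j,a_j)}$ depends on the assignment only through $\sum_jM_{pj}a_j$. So it is the same for all assignments satisfying equation $p$.
- For the last rule,
$$X_{s_E}=\sum_j\psi_jX_{\ell(j,z_j)}=\sum_{j\ne j_0}\psi_j\rho_j+\xi\,(q-1)/2 .$$
By (5), the sum over $j\ne j_0$ is a non-negative integer smaller than $(q-1)/2$. Hence $X_{s_E}$ determines $\xi$.

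The true literals hold $\rho_j$ for $j\ne j_0$ and $(z_{j_0}-a_0)\xi$ for $j_0$, so they are independent. Together with the claim, this shows that $Q_{j_0,a_0}$ is Markov to $F_z$.

The entropy of the literal $\ell(j,a)$ under $Q_{j_0,a_0}$ is
$$\begin{cases}0&\text{if }j=j_0,\ a=a_0,\\ 1&\text{if }j=j_0,\ a\ne a_0,\\ \log q&\text{if }j\ne j_0\text{ is wide},\\ \log\sigma+|a-z_j|/\sigma&\text{if }j\ne j_0\text{ is narrow}.\end{cases}\tag{7}$$
In the last case, $\sigma-|a-z_j|$ values have probability $1/\sigma$, and $2|a-z_j|$ values have probability $1/(2\sigma)$.

Let $g_0$ be the weighted sum of the entropy functions of all $Q_{j_0,a_0}$. The weight is $1$ if $j_0$ is narrow, and $\omega=1/(q|V|)$ if $j_0$ is wide. The total weight is at most $2\kappa m+1$. Write $g_0(j,a)$ for the value of $g_0$ on the guess rule of $\ell(j,a)$. Then
$$g_0(j,z_j)-g_0(j,a)\ge\omega\qquad\text{for }a\ne z_j.\tag{8}$$
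Indeed, by (7), the difference equals $\omega$ for wide $j$. For narrow $j$ it is at least $1-(2\kappa m+1)\cdot2\kappa/\sigma=1/2$. Moreover, $g_0(j,a)\le(2\kappa m+1)\log q\le q$.

We correct $g_0$ by two kinds of clusters, both rooted in $F_z$. Let $\Lambda_j$ consist of all literals of $j$. Let $\Gamma_p$ consist of $s_p,\dots,s_E$, $T$ and all false literals. Put
$$\delta=\frac{\omega}{2q},\qquad \nu_j=1+\delta-\frac{g_0(j,z_j)}q\ge0,\qquad g=\frac{g_0}q+\sum_{j\in V}\nu_j\chi_{\Lambda_j}+\frac\delta{2E}\sum_{p=1}^E\chi_{\Gamma_p}.$$
By (1), (8) and the claim, $g$ takes the following values on the rules.

| Head | Chosen rule | Any unchosen rule | $w(o)-w(o^*)$ |
|---|---|---|---|
| true literal | $1+\delta$ | $0$ | $-1$ |
| false literal | $0$ | at most $1-\delta/2$ | $1$ |
| $s_p$ | $\delta/(2E)$ | $0$ | $0$ |

For the last row, note that the body of an unchosen check rule contains a false literal. The atom $T$ has only one rule. Thus (2) holds whenever $1/L\le\delta/(2E)$. The number of terms, their total weight, the number $q$ of states and $2E/\delta$ are all polynomial in $\kappa$.

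Another solution of (6) would give another derivation of cost $|V|$, which the certificate excludes. □

## 6 Hardness of the three tasks

We now combine §§ 4 and 5.

**Theorem 6.1** *Let $k\ge2$ and $0<c<1$. Suppose that a randomized polynomial-time algorithm solves one of the tasks (T1)–(T3) with probability at least $2/3$ on every regular input (Definition 3.1). Then the LWE problem of § 2.4 can be solved in randomized polynomial time.*

**Proof:** Take $m$ samples and form the rule system of § 5.2. Apply Lemma 4.1 and Theorem 4.1, with the size bound from Lemma 5.3. This gives a set of $n_0$ nodes, a table $t$, and numbers $r_0$ and $\lambda$. Take $p$ disjoint copies of the node set, where $p$ is polynomial in $\kappa$ and $n=pn_0$ satisfies
$$n^c>\max\{r_0,\;2n_0/\lambda\}.$$
For a small set $S$, let $\hat t(S)$ be the sum of the values of $t$ on the parts of $S$ in the individual copies. We run the assumed algorithm on $\hat t$.

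Suppose that the instance is good, and put $G=G_{F_z}$. Theorem 4.1 provides $P_0$. By (F) and continuity of entropy, there is a strictly positive $P_1$, faithful to $G$, with margin $\lambda/2$ and with $k$-table within $2^{-n}/(k+1)$ of $t$. Let $P$ be the product of $p$ copies of $P_1$.

Conditioning on variables of other copies changes no conditional entropy within a copy. Hence $P$ is faithful to the disjoint union of $p$ copies of $G$ and has margin $\lambda/2\ge n^{-c}$. Thus $\hat t$ is a regular input.

A solution of (T2) gives the adjacencies of $G$. They reveal $F_z$, and hence the secret.

Let $H$ be a solution of (T1). By independence of the copies, $\mathrm{loss}_P(H)$ is the sum of the losses, under $P_1$, of the subgraphs that $H$ induces on the copies. Since $n^{1-c}<p\lambda/2$, one of these subgraphs has loss below $\lambda/2$. By Lemma 2.1(b), it has the adjacencies of $G$. We decode a candidate from each copy and keep one that solves (6) within the domains. By Lemma 5.3, it is $z$.

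For (T3), consider the nodes $\ell(j,a^-)$ and $\ell(j,a)$ in one copy. If $a\ne z_j$, a directed path of core nodes leads from the first to the second. If $a=z_j$, such a path leads from the second to the first. By § 4.2, these paths are directed in the essential graph. Asking about all $j$ and $a$, with repetitions to reduce the error, determines $z$.

By Lemma 5.1, the secret is found with probability at least $2/3-o(1)$ in each case. Repeating with fresh samples and taking the majority makes the error exponentially small. □

## 7 Safe pruning on finite databases

So far, the bound $k$ was imposed on the learner. We now show that it can be produced by safe pruning itself.

Let all variables have $r$ states, and let $D$ be a database of $d$ records with empirical distribution $\hat P$. In bits per record, the BIC score of $H$ is
$$-E_{\hat P}(H)-\frac{\log d}{2d}\sum_{i\in N}(r-1)\,r^{|pa_H(i)|}.\tag{9}$$
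By Corollary 7.1 of [20], which refines a result of [11], no maximizer of (9) has a parent set $B$ with
$$r^{|B|}-1>\frac{2d}{\ln d}\cdot\frac{\ln r}{r-1}.\tag{10}$$

**Theorem 7.1** *Let $k\ge2$ and $a>0$. Let $N$, $t$ and $G=G_{F_z}$ be obtained from a good LWE instance by §§ 4 and 5, and let $n=|N|$. One can compute polynomially bounded integers $r$, $d$ and $W'\ge n^a$ with the following property. There is a strictly positive distribution $P$, faithful to $G$ and with $r$ states per variable, such that $d$ independent records from $P$ satisfy the following with probability $1-o(1)$.*

(i) *The maximizers of BIC over all acyclic directed graphs are exactly the graphs equivalent to $G$. Their essential graph can be computed from the records in polynomial time.*

(ii) *The rule (10) discards exactly the parent sets with more than $k$ elements.*

(iii) *Rounding the empirical entropies of small sets to the nearest multiples of $1/W'$ gives $t$. This rounding does not change the maximizers of (9) among $k$-graphs.*

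*Consequently, a polynomial-time algorithm maximizing the pruned and rounded score on these instances would solve LWE in polynomial time.*

**Proof:** Let $P_0,W,r_0,\lambda$ be as in Theorem 4.1. Let $W'$ be the least multiple of $W$ with $W'\ge\max\{n^a,20n/\lambda\}$. Put $r=u^2$ and $d=u^{2k+3}$, where $u$ is a sufficiently large fixed power of $nr_0W'$.

The right-hand side of (10) is $\Theta(r^{k+1/2})$, which gives (ii). The penalty of a $k$-graph in (9) is $O(nr^{-1/2}\log r)$, and so is at most $\lambda/4$.

By (F), choose $P$ within total variation distance $d^{-2}$ of $P_0$. Up to an event of probability $1/d$, the database can be regarded as a sample from $P_0$. By Hoeffding's inequality, with probability $1-o(1)$ all cell frequencies on at most $k+2$ variables are within $d^{-1/3}$ of their probabilities under $P_0$. The corresponding entropies then have error $O(r_0^{k+2}d^{-1/3}\log d)$, which is less than $1/(2W')$.

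Since $W't$ is integer-valued, rounding gives $t$. For every $k$-graph $H$, we also have $|E_{\hat P}(H)-E_{P_0}(H)|\le n/W'\le\lambda/20$. By Lemma 2.1(b), a $k$-graph not equivalent to $G$ therefore scores strictly less than $G$, before and after rounding. Graphs equivalent to $G$ have the same score as $G$. Together with (ii), the safety of (10) and Lemma 3.1, this proves (i) and (iii).

The pruned and rounded score is computable from $t$, $r$ and $d$, and hence from the LWE samples. Any maximizer reveals the secret. □

The additional states in this proof are rare. Their only role is to place the threshold (10) between $k$ and $k+1$.

## 8 Complexity considerations

One may ask whether LWE-hardness can be replaced by NP-hardness. There is an obstacle, because a faithful network certifies its own structure. Recall that a problem is in MA if its positive instances have short proofs that can be checked in randomized polynomial time.

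**Theorem 8.1** *Consider the promise problem of deciding, from a regular input, whether two given nodes are adjacent in $G$. Both this problem and its complement are in promise-MA. Hence it is not NP-hard under many-one reductions respecting the promise, unless the polynomial hierarchy collapses.*

**Proof:** Put $\lambda=n^{-c}$ and $\delta=\lambda/(100n)$, and assume that $n$ is so large that $2^{-n}\le\delta$. The proof consists of a $k$-graph $G'$ with rational conditional distributions on at most $n^c$ states per variable. These define a distribution $P'$.

By sampling from $P'$, the verifier estimates the entropies of all sets with at most $k+2$ elements within $\delta$, with high probability. It accepts if two conditions hold. First, the estimates on small sets are within $3\delta$ of the input. Second, the estimate of $I_{P'}(i;j|K)$ is at least $\lambda/2$ whenever $i,j$ are adjacent in $G'$ and $|K|\le k$. A sufficiently fine rounding of the true network passes both tests.

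Conversely, suppose that the estimates are accurate and the tests are passed. The $k$-tables of $P$ and $P'$ then differ by at most $5\delta$, so
$$\mathrm{loss}_P(G')+\mathrm{loss}_{P'}(G)=E_P(G')-E_{P'}(G')+E_{P'}(G)-E_P(G)\le20n\delta=\lambda/5 .$$
If an adjacency of one graph were missing in the other, Lemma 2.1(a) would make one of the losses at least $\lambda/2-4\delta>\lambda/5$. Thus $G'$ has the adjacencies of $G$, and the verifier can read off either answer.

A reduction as in the statement would give $\mathrm{coNP}\subseteq\mathrm{MA}$, which collapses the hierarchy [3]. □

Two questions are left open. The first is whether Theorem 6.1 holds with a bounded number of states per variable. The second is whether it holds when the learner receives the marginal distributions of all small sets in place of their entropies.
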